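# Limits of Oracle Rotations for the Fisher Linear Discriminant

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao, Dong and Fan proposed rotating high dimensional data by the eigenvectors of $\Sigma+\rho\delta\delta^\top$ before applying a sparse classifier, where $\Sigma$ is the within-class covariance and $\delta$ is the mean difference. We determine what can be achieved when this rotation is known exactly. We consider two Gaussian classes in $\mathbb R^p$ at a fixed squared Mahalanobis distance $\gamma$. Their common covariance has $k\ge1$ unrestricted leading eigenvalues, and the others lie within a factor $\kappa$ of each other.

The first $k+1$ rotated coordinates retain at least the fraction $\kappa^{-1}\{1-(\kappa-1)/(\rho\gamma)\}_+$ of $\gamma$. As $p\to\infty$, no $o(p)$-sparse direction has a better guarantee, and tuning $\rho$ to the true model raises the guarantee only to $1/\kappa$. Our main result is the exact limiting minimax error over all classifiers that are given the rotation. It holds for fixed $\rho$, balanced samples of total size $n$, $p/n\to r\in(0,\infty]$ and $k=o(n)$. An explicit rule attains it without knowing $\gamma$ or $\kappa$. For finite $r$ and $1<\kappa<\infty$, no $\rho\in(0,\infty)$ is best in the worst case.

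## 1 Introduction

Suppose that an observation comes from $N(\mu_1,\Sigma)$ or $N(\mu_2,\Sigma)$ in $\mathbb R^p$ with equal probabilities, where $\Sigma$ is positive definite. Write
$$\mu=\tfrac12(\mu_1+\mu_2),\qquad \delta=\mu_1-\mu_2,\qquad \beta=\Sigma^{-1}\delta,\qquad \gamma=\delta^\top\Sigma^{-1}\delta .$$
The smallest error of a linear rule with normal vector $w\neq0$ is
$$\Phi\big(-\tfrac12\sqrt{\gamma(w)}\big),\qquad \gamma(w)=\frac{(w^\top\delta)^2}{w^\top\Sigma w}. \tag{1.1}$$
Fisher's rule takes $w=\beta$, which gives $\gamma(w)=\gamma$ and the Bayes error. We observe $n/2$ independent training points from each class.

When $p$ is large, noise accumulation spoils plug-in linear discriminant analysis (LDA); see Bickel and Levina (2004) and Fan and Fan (2008). Methods such as LPD (Cai and Liu, 2011) and ROAD (Fan, Feng and Tong, 2012) avoid this when $\beta$ is sparse. Hao, Dong and Fan (2015), henceforth HDF, observed that sparsity can be created. Let $U=U_\rho$ be an orthogonal matrix of eigenvectors of
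$$\Sigma^{tot}_\rho=\Sigma+\rho\delta\delta^\top,\qquad\rho>0,$$
ordered by decreasing eigenvalue. HDF proved that $U^\top\beta$ has at most $k+1$ nonzero entries if the last $p-k$ eigenvalues of $\Sigma$ coincide. They bounded its $\ell_1$ norm when those eigenvalues are close, and they bounded the information in the first $k+1$ rotated coordinates under a gap condition. Their rotate-and-solve procedure estimates $U$ and then runs a sparse method.

This approach could be improved through a better estimate of $U$, a sharper analysis, or a better second stage. To find the limit of all three, we give the statistician the exact $U$ and allow any classifier.

Later work treats related questions. Cai and Zhang (2019) found minimax rates for sparse LDA. Bing and Wegkamp (2023) showed that principal component classifiers attain the minimax rate up to logarithms in latent factor models, and Silin and Fan (2022) analyzed thresholding in the sample eigenbasis for regression. Exact limiting errors of particular regularized rules appear in Dobriban and Wager (2018), Wang and Jiang (2018), Li et al. (2022) and Zhang et al. (2025). Lelarge and Miolane (2019) computed the limiting Bayes risk when $\Sigma=I$. The closest result to ours is Dicker's (2016) theorem that ridge regression is asymptotically minimax over spheres when the design covariance is known. To our knowledge, no lower bound has been given for classifiers that know $U_\rho$. This matrix depends on $\delta$, so it carries information about the means as well as the covariance.

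We first find the largest fraction $e_S$ of $\gamma$ that sparse directions are guaranteed to retain after rotation, under bounds on the eigenvalue ratios of $\Sigma$. We then show that, for fixed $\gamma$ and $\rho$, with $k=o(n)$ and $p/n\to r\in(0,\infty]$, the minimax error converges to $\Phi(-\frac12\sqrt{e_M\gamma})$, where
$$\frac1{1-e_M}=\frac1{1-e_S}+\frac{\phi^2e_M+(1-\phi)^2\gamma/4}{r},\qquad \phi=\frac{\rho\gamma}{1+\rho\gamma}. \tag{1.2}$$
Thus a sparse second stage is optimal when $r=\infty$. When $r$ is finite, it is strictly suboptimal unless $e_S=1$.

Section 2 treats sparse rules after the oracle rotation. Section 3 gives the minimax theorem and an optimal procedure. Section 4 discusses the choice of $\rho$ and evaluates the bounds numerically. The proofs are in the appendix. An unmarked norm is the Euclidean norm of a vector or the spectral norm of a matrix.

## 2 Information retained by the oracle rotations

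Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, and let $0\le k\le p-2$.

**Condition 1** (Quasi-spiked structure): $\lambda_{k+1}\le\kappa\lambda_p$ and $\lambda_1\le L\lambda_p$, where $1\le\kappa\le L\le\infty$, and $L=\kappa$ if $k=0$.

The main case is $k\ge1$ and $L=\infty$, which leaves the spikes unrestricted. The spiked model of HDF has $\kappa=1$, and their quasi-spiked model has $\kappa=1+\epsilon/\lambda_p$. We assume no eigenvalue gap.

Fix $\gamma>0$ and $\rho>0$. Let $\Theta$ be the set of $(\mu_1,\mu_2,\Sigma,U)$ such that Condition 1 holds, $\delta^\top\Sigma^{-1}\delta=\gamma$, and $U$ is an ordered eigenbasis of $\Sigma^{tot}_\rho$. As in HDF, let $\gamma_1$ be the maximum of $\gamma(w)$ over the span of the first $k+1$ columns of $U$.

Call $w$ *$m$-sparse after rotation* if $\|U^\top w\|_1\le\sqrt m\,\|w\|$. This includes every $w$ with $\|U^\top w\|_0\le m$. Define
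$$t_*=\begin{cases}\rho\gamma,&\kappa\ge1+\rho\gamma,\\[4pt] \displaystyle\max_{1\le x\le\kappa}\frac{(x-1)(L-x)}{L-(1-\phi)x^2},&\kappa<1+\rho\gamma,\end{cases}\qquad e_S=\frac{1-t_*/(\rho\gamma)}{1+t_*}. \tag{2.1}$$
When $L=\infty$, the ratio is read as $x-1$, so that
$$e_S=\frac1\kappa\Big(1-\frac{\kappa-1}{\rho\gamma}\Big)_+ . \tag{2.2}$$

**Theorem 1.** *Every model in $\Theta$ satisfies $\gamma_1\ge e_S\gamma$. Conversely, let $1\le m=o(p)$ and $\varepsilon>0$. For all large $p$, some model in $\Theta$ has $\gamma(w)\le(e_S+\varepsilon)\gamma$ for every $w$ that is $m$-sparse after rotation.*

Theorem 3 of HDF requires a gap. Combined with $\|\delta\|^2\ge\lambda_p\gamma$, it guarantees a fraction of $\gamma$ smaller than $\lambda_p/\lambda_1$. The sharp fraction (2.2) does not deteriorate as the spikes grow. On the other hand, if $\kappa\ge1+\rho\gamma$, every sparse rule can have error close to $1/2$, even with unlimited data.

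The example behind Theorem 1 depends on $\rho$, so one might hope to escape it by tuning $\rho$. For $1<\kappa<\infty$, put
$$\bar e=\lim_{\rho\to\infty}e_S=\Big\{1+\max_{1\le x\le\kappa}(x-1)(1-x/L)\Big\}^{-1}.$$

**Theorem 2.** *Let $1<\kappa<\infty$, $1\le m=o(p)$ and $\varepsilon>0$. For all large $p$, there is a pair $(\Sigma,\delta)$ satisfying Condition 1 and $\delta^\top\Sigma^{-1}\delta=\gamma$ with the following property. For every $\rho\ge0$, every $w$ that is $m$-sparse after rotation by $U_\rho$ has $\gamma(w)\le(\bar e+\varepsilon)\gamma$.*

For $L=\infty$ we have $\bar e=1/\kappa$. For $k=0$ we have $\bar e=4\kappa/(1+\kappa)^2$. This is the Kantorovich constant in the bound of Bickel and Levina (2004) for the independence rule, which uses no rotation.

## 3 A minimax rotate-and-solve procedure

We now allow any classifier $\psi$ that depends on the training data and on $U$. Let $R(\psi)$ be its error probability, averaged over the training data.

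For $0\le e_1<1$, let $F(e_1)$ be the solution $e\in[e_1,1)$ of
$$\frac1{1-e}=\frac1{1-e_1}+\frac{\phi^2e+(1-\phi)^2\gamma/4}{r}, \tag{3.1}$$
and set $F(1)=1$. If $r=\infty$, then $F(e_1)=e_1$. If $r<\infty$, multiply the right side by $1-e$ and subtract one. The result is a concave quadratic in $e$ that is positive at $e_1$ and negative at $1$. Hence the solution is unique, $F(e_1)>e_1$, and $F$ is continuous and increasing on $[0,1]$.

The optimal procedure has two stages. Let $\hat\delta$ be the difference of the sample means and $\hat\Sigma$ the pooled within-class sample covariance. Let $y\in\{\pm1\}^n$ be the label vector, with $+1$ for class 1.

**Stage one:** Center the data at the overall sample mean and rotate by $U^\top$. Divide coordinate $j$ by $\{u_j^\top(\hat\Sigma+\rho\hat\delta\hat\delta^\top)u_j\}^{1/2}$, where $u_j$ is column $j$ of $U$. Write the resulting data matrix as $\mathcal X=(\mathcal X_1,\mathcal X_2)$, with $k+1$ columns in $\mathcal X_1$. Compute
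$$\hat c_1=\frac2n\mathcal X_1^\top y,\qquad \hat\phi=\rho\Big(\Big\|\frac2n\mathcal X^\top y\Big\|^2-\frac{4p}n\Big),\qquad \hat s=1-\frac{1-\hat\phi}{1-\rho\|\hat c_1\|^2},\qquad \hat a=\hat\phi+\frac{1-\hat\phi}{4\rho}.$$

**Stage two:** If $0<\hat s<\min(1,\hat a)$, let $\hat\ell\in(0,\hat s)$ solve $1/\hat\ell=1/\hat s+(\hat a-\hat\ell)n/p$, and set
$$\hat\nu=\frac{(1-\hat\ell)(p/n-\hat\ell)}{\hat\ell},\qquad \hat c_2=\big(\mathcal X_2^\top\mathcal X_2+n\hat\nu I\big)^{-1}\mathcal X_2^\top\Big(\frac y{2\rho}-\mathcal X_1\hat c_1\Big).$$
Otherwise, or if the inverse does not exist, set $\hat c_2=0$. In the regime $r=\infty$, always set $\hat c_2=0$. Transform a new observation as in stage one, and classify it by the sign of its inner product with $(\hat c_1,\hat c_2)$. Call this rule $\hat\psi$.

**Theorem 3.** *Fix $\gamma,\rho,\kappa$ and $L$. Let $n\to\infty$ with $p/n\to r\in(0,\infty]$ and $k=o(n)$, and put $e_M=F(e_S)$. Then*
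$$\inf_\psi\sup_\Theta R(\psi)\longrightarrow\Phi\big(-\tfrac12\sqrt{e_M\gamma}\big). \tag{3.2}$$
*The limit is unchanged if $\psi$ is also given $\mu$ and the whole matrix $\Sigma^{tot}_\rho$. It is attained by $\hat\psi$, which satisfies*
$$\sup_\Theta\Big|R(\hat\psi)-\Phi\big(-\tfrac12\sqrt{F(\gamma_1/\gamma)\,\gamma}\big)\Big|\longrightarrow0. \tag{3.3}$$

The classes $\Theta$ increase with $\kappa$. By (2.2), $e_M<1$ for $\kappa>1$, and $e_M\to1$ as $\kappa\downarrow1$. This gives the following consequence.

**Corollary 1.** *In Theorem 3, take $k\ge1$ and $L=\infty$, and let $\kappa=\kappa_n$ vary. The minimax error converges to the Bayes error if and only if $\kappa_n\to1$.*

Corollary 1 of HDF obtains $\ell_1$ sparsity from $\kappa-1=O(\sqrt{k/p})$ and a gap condition. For classification with the oracle rotation, these assumptions can be relaxed to $\kappa-1=o(1)$, and no further.

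**Remark 1** (Unlabeled data). The matrix $\Sigma^{tot}_{1/4}$ is the covariance of an unlabeled observation. At $\rho=1/4$, (3.2) is therefore the minimax error when the first two moments of the unlabeled distribution are known.

**Remark 2** (Regression). At $\rho=1/4$, the limiting penalty is $r(1-s)/s$, where $s$ is the limit of $\hat s$. This is the optimal ridge penalty in Dicker (2016), in line with the classical link between LDA and least squares used by Mai, Zou and Yuan (2012). For other $\rho$, the unlabeled covariance of the rotated data is itself informative about $\delta$. For $\rho>1/4$ the optimal penalty can be negative.

**Remark 3** (Scope). Theorem 3 concerns one oracle rotation, with $\rho$ fixed in advance. A rule that uses no oracle, including the procedure of HDF with cross-validated tuning, obeys the lower bound for every $\rho$. We do not claim that such a rule can attain it.

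## 4 Choice of $\rho$ and numerical values

In this section, let $k\ge1$, $L=\infty$ and $1<\kappa<\infty$. For $r<\infty$, define $e_0,e_\infty\in(0,1)$ by
$$e_0=\frac{\gamma}{\gamma+4r},\qquad \frac1{1-e_\infty}=\frac\kappa{\kappa-1}+\frac{e_\infty}r .$$

**Corollary 2.** *Under these assumptions, $e_M\to e_0$ as $\rho\downarrow0$ and $e_M\to e_\infty$ as $\rho\to\infty$. For every $\rho\in(0,\infty)$,*
$$e_M<\max(e_0,e_\infty).$$
*Moreover, $e_0\ge e_\infty$ if and only if*
$$(\kappa-1)\,\gamma\,(\gamma+4r-4)\ge4r(\gamma+4r). \tag{4.1}$$

The fraction $e_0$ is attained by rotating with the eigenvectors of $\Sigma$ alone and applying the independence rule. Indeed, the coordinate variances are estimated uniformly consistently. After standardization, $\hat\delta^\top\delta\to\gamma$ and $\|\hat\delta\|^2\to\gamma+4r$ in probability. So under (4.1), the oracle principal component rotation has a better worst-case guarantee than every oracle rotation with $\rho>0$.

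Table 1 evaluates (3.2) for a Bayes error of 5% and the default $\rho=1/2$ of HDF. The entries come from the formulas and are not simulations. By Theorem 1, the last column is also the best guarantee for sparse rules at any sample size.

*Table 1: Limiting minimax error (%) given the oracle rotation, for $\gamma\approx10.82$ and $\rho=1/2$.*

| | $r=1/2$ | $r=1$ | $r=4$ | $r=\infty$ |
|---|---|---|---|---|
| $\kappa=1.5$ | 8.0 | 8.8 | 9.7 | 10.0 |
| $\kappa=2$ | 9.5 | 11.5 | 13.8 | 14.7 |
| $\kappa=4$ | 12.5 | 19.1 | 26.7 | 29.2 |
| $\kappa\ge6.42$ | 14.2 | 26.6 | 40.9 | 50.0 |
| Error for the fraction $e_0$ | 6.5 | 8.0 | 14.8 | 50.0 |

## 5 Appendix

Let $D=\mathrm{diag}(\eta_1,\dots,\eta_p)=U^\top\Sigma^{tot}_\rho U$ and $c=D^{-1/2}U^\top\delta$. In the standardized coordinates $D^{-1/2}U^\top(X-\mu)$, the class with label $y$ has distribution
$$N\big(yc/2,\ I-\rho cc^\top\big). \tag{5.1}$$
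A unit vector $w$ in these coordinates has
$$\gamma(w)=\frac{(w^\top c)^2}{1-\rho(w^\top c)^2}. \tag{5.2}$$
In particular, $\rho\|c\|^2=\phi$.

Split $c=(c_1,c_2)$ into a leading block and a remainder. Let $e_1\gamma$ be the squared Mahalanobis distance in the leading block, and put
$$\tau=1-\rho\|c_1\|^2,\qquad t=\frac{\rho\|c_2\|^2}{1-\phi},\qquad s=\frac{\rho\|c_2\|^2}\tau .$$
By (5.2), $\tau=1/(1+\rho\gamma e_1)$. Also $\tau=(1-\phi)(1+t)$. Therefore
$$e_1=\frac{1-t/(\rho\gamma)}{1+t},\qquad s=\phi(1-e_1),\qquad \tau(1-s)=1-\phi. \tag{5.3}$$

We will use a two-dimensional identity. Let $\Sigma_0=\mathrm{diag}(\eta,x)-\rho bb^\top$ with $b=(\sqrt\eta\,\|c_1\|,\sqrt x\,\|c_2\|)^\top$. Direct expansion gives
$$\det\Sigma_0=\eta x(1-\phi),\qquad \det(\Sigma_0-xI)=-tx(1-\phi)(\eta-x). \tag{5.4}$$

The first lemma supplies the least favorable models.

**Lemma 1.** *Let $\kappa>1$. There are values $t\in(0,t_*]$ arbitrarily close to $t_*$ with the following property. For each $p$ there is a diagonal $D$, with entries bounded away from $0$ and $\infty$ uniformly in $p$, such that the model with $\mu=0$, $U=I$ and $c=(c_1,c_2)\in\mathbb R\times\mathbb R^{p-1}$ belongs to $\Theta$ whenever*
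$$\rho c_1^2=1-(1-\phi)(1+t),\qquad \rho\|c_2\|^2=(1-\phi)t.$$
*Unless $\kappa=1+\rho\gamma$, the entries of $D$ can be taken distinct.*

**Proof of Lemma 1:** The model has $\Sigma=D^{1/2}(I-\rho cc^\top)D^{1/2}$. If $\kappa\ge1+\rho\gamma$, take $t=\rho\gamma$ and $D=I$. Then $\Sigma$ has condition number $1+\rho\gamma\le\kappa$.

Otherwise, choose a finite $L'<L$ and $1<x<\min(\kappa,L')$, and set
$$t=\frac{(x-1)(L'-x)}{L'-(1-\phi)x^2},\qquad \eta=\frac{L'}{(1-\phi)x},\qquad D=\mathrm{diag}(\eta,x,\dots,x).$$
These values of $t$ approach $t_*$. Since $(1-\phi)x<1$, we have $\eta>x$ and $t\le x-1<\rho\gamma$, so $c_1$ is well defined.

By (5.4), the monic quadratics $\det(\Sigma_0-zI)$ and $(L'-z)(1-z)$ agree at $z=0$ and $z=x$. Hence they coincide, and $\Sigma$ has eigenvalues $L',x,\dots,x,1$. Condition 1 follows.

Unless $\kappa=1+\rho\gamma$, the inequalities in Condition 1 are strict. Multiplying the entries of $D$ by factors in $[1,1+\epsilon]$ changes each eigenvalue of $\Sigma$ by a factor in that interval. Ties can therefore be broken for all $c_2$ at once. ∎

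**Proof of Theorem 1:** Take the first $k+1$ coordinates as the leading block. By (5.3), the first assertion is equivalent to $t\le t_*$. Since $t\le\rho\gamma$ always holds, we may assume $\kappa<1+\rho\gamma$ and $c_2\ne0$.

Partition $U$ and $D$ into the same blocks. Let $g_i$ be the unit vector along $U_iD_i^{-1/2}c_i$ for $i=1,2$, with $g_1=u_1$ if $c_1=0$. In the orthonormal basis $g_1,g_2$, the compression of $\Sigma^{tot}_\rho$ is $\mathrm{diag}(\eta,x)$ with $\eta\ge x$. The compression of $\Sigma$ is the matrix $\Sigma_0$ in (5.4).

Rescale the model so that $\Sigma_0$ has eigenvalues $1\le L'$. Then $\lambda_p\le1$ and $L'\le L$. Rank-one interlacing gives
$$1\le x\le L',\qquad x\le\eta_{k+2}\le\lambda_{k+1}\le\kappa.$$
Eliminating $\eta$ from (5.4) yields
$$t\,\{L'-(1-\phi)x^2\}=(x-1)(L'-x).$$
Because $(1-\phi)x<1$, the factor in braces is positive and the resulting expression for $t$ is nondecreasing in $L'$. Thus $t\le t_*$.

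The converse is trivial for $\kappa=1$. For $\kappa>1$, use Lemma 1 with all entries of $c_2$ equal. Let $w$ be $m$-sparse, and put $\tilde w=D^{1/2}w/\|D^{1/2}w\|$. Then $\|\tilde w\|_1=O(\sqrt m)$, so
$$|\tilde w^\top c|\le|c_1|+O(\sqrt{m/p}).$$
By (5.2), $\gamma(w)\le e_1\gamma+o(1)$ uniformly in $w$, with $e_1$ given by (5.3). Take $t$ close to $t_*$. ∎

**Proof of Theorem 2:** We couple a two-dimensional model weakly to a fine grid of eigenvalues, in the manner of the Friedrichs (1948) model.

Choose a finite $L'<L$ and $1<x<\min(\kappa,L')$. Let $\Sigma_0=\mathrm{diag}(L',1)$. Choose $\delta_0\in\mathbb R^2$ so that $\delta_0^\top\Sigma_0^{-1}\delta_0=\gamma$ and the Rayleigh quotient of $\Sigma_0$ on $\delta_0^\perp$ is $x$. The quotient on $\delta_0$ is then $L'+1-x$, and $\gamma=\|\delta_0\|^2x/L'$. In this two-dimensional model,
$$\frac{\gamma(\delta_0)}\gamma=\frac{L'}{x(L'+1-x)}=\frac1{1+(x-1)(1-x/L')}. \tag{5.5}$$
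We choose $x$ and $L'$ so that this is less than $\bar e+\varepsilon/2$.

Let $\Delta_0=\Sigma_0-\delta_0\delta_0^\top$. Since $\delta_0$ is not an eigenvector of $\Sigma_0$, strict interlacing shows that the eigenvalues of $\Delta_0$ satisfy $d_2<1<x<d_1$. The function
$$G(z)=\delta_0^\top(\Delta_0-zI)^{-1}\delta_0$$
is strictly increasing on $(d_2,d_1)$, with $G(1)=-1$ and $G(x)=0$.

Fix a small $\epsilon>0$ with $d_2<1-2\epsilon$ and $x+\epsilon<d_1$. Let $\Gamma$ be the diagonal matrix whose $p-2$ entries form an equally spaced grid on $J=[1-\epsilon,x+\epsilon]$. Put
$$\theta=(m/p)^{1/4},\qquad \delta=(\delta_0,\ \theta p^{-1/2}\mathbf 1),\qquad \Delta=\Delta_0\oplus\Gamma,\qquad \Sigma=\Delta+\delta\delta^\top .$$
Then $\|\Sigma-\Sigma_0\oplus\Gamma\|\to0$. So Condition 1 holds for small $\epsilon$ and large $p$. Also $\delta^\top\Sigma^{-1}\delta\to\gamma$ and $\gamma(\delta)\to\gamma(\delta_0)$.

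Fix $\rho\ge0$; all bounds below are uniform in $\rho$. For an eigenpair $(\eta_j,u_j)$ of $\Sigma^{tot}_\rho$, put $\alpha_j=(1+\rho)\delta^\top u_j$. Then
$$(\Delta-\eta_jI)u_j=-\alpha_j\delta. \tag{5.6}$$
If $\eta_j\in J$, some grid point lies within $O(1/p)$ of $\eta_j$. That coordinate of (5.6) gives $\alpha_j=O(\theta^{-1}p^{-1/2})$.

By interlacing, at most three eigenvalues lie outside $J$. Consider one with $j\ge2$. For large $p$ it lies in $[1-2\epsilon,d_1]$. If $\eta_j=d_1$, then (5.6) forces $\alpha_j=0$. Otherwise, solving the first two coordinates of (5.6) and substituting in $\delta^\top u_j$ gives
$$\Big|\alpha_j\Big\{\frac1{1+\rho}+G(\eta_j)\Big\}\Big|\le\theta .$$
The factor in braces is at least $G(x+\epsilon)>0$ or at most $1+G(1-\epsilon)<0$. Hence $\alpha_j=O(\theta)$.

Let $w=w_1u_1+w_\perp$ be a unit vector that is $m$-sparse after rotation, with $w_\perp\perp u_1$. The two bounds on $\alpha_j$ imply
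$$(1+\rho)|w_\perp^\top\delta|=O\big(\theta^{-1}\sqrt{m/p}+\theta\big)=o(1).$$
Consequently $w_\perp^\top\Sigma u_1=-\rho(w_\perp^\top\delta)(u_1^\top\delta)=o(1)$, and
$$(w^\top\delta)^2=\gamma(u_1)\,w_1^2\,u_1^\top\Sigma u_1+o(1)\le\gamma(u_1)\,w^\top\Sigma w+o(1).$$
Since $\lambda_p$ is bounded away from zero, $\gamma(w)\le\gamma(u_1)+o(1)$.

Finally, $u_1$ maximizes $u^\top\Sigma u+\rho(u^\top\delta)^2$ over unit vectors, while $\bar\delta=\delta/\|\delta\|$ maximizes $(u^\top\delta)^2$. So $u_1^\top\Sigma u_1\ge\bar\delta^\top\Sigma\bar\delta$, and therefore $\gamma(u_1)\le\gamma(\delta)$. Now apply (5.5). Multiplying $\delta$ by $1+o(1)$, with $\Sigma$ held fixed, makes the squared distance exactly $\gamma$ and only reparametrizes $\rho$. ∎

We turn to Theorem 3. For any real $y$, the density of (5.1) at $X$ is proportional to
$$\exp\Big\{-\frac{\|X\|^2}2-\frac{\rho}{2(1-\phi)}\Big(c^\top X-\frac y{2\rho}\Big)^2\Big\},$$
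with a normalizing constant that depends on $c$ only through $\|c\|$. Split $X=(X_1,X_2)$, and define
$$v=\sqrt{\rho/\tau}\;c_2,\qquad Y=\sqrt{\rho/\tau}\,\Big(\frac y{2\rho}-c_1^\top X_1\Big).$$
Then $\|v\|^2=s$, and the second term of the exponent is $-(v^\top X_2-Y)^2/\{2(1-s)\}$. Completing the square, and using the marginal law of $X_1$, gives
$$X_2\mid X_1\sim N(Yv,\ I-vv^\top),\qquad Y\sim N\big(\tfrac y2\sqrt{\tau/\rho},\ 1-\tau\big). \tag{5.7}$$
The law of $X_1$ and the definition of $Y$ do not involve $c_2$.

Put $h=1-\tau+\tau/(4\rho)$, which equals $EY^2$ when $y=\pm1$. By (5.3),
$$a:=s+(1-s)h=\phi+\frac{1-\phi}{4\rho}.$$
Let $s>0$ and $r<\infty$. Since $\phi/\rho=(1-\phi)\gamma$, equation (3.1) says that $\ell=\phi\{1-F(e_1)\}$ is the root in $(0,s)$ of
$$\frac1\ell=\frac1s+\frac{a-\ell}r. \tag{5.8}$$
Set
$$\nu=\frac{(1-\ell)(r-\ell)}\ell,\qquad q=\frac{s-\ell}{1-\ell}.$$
Then
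$$\tau(1-q)=\frac{1-\phi}{1-\ell}=\frac1{1+\rho\gamma F(e_1)}. \tag{5.9}$$

The next lemma is a standard consequence of the Marchenko–Pastur law and the convergence of the extreme eigenvalues; see Bai and Silverstein (2010, Chapters 3 and 5). Limits of random quantities are in probability.

**Lemma 2.** *Let $Z$ be an $n'\times d'$ standard Gaussian matrix with $n'/n\to1$ and $d'/n\to r\in(0,\infty)$, and let $W=Z^\top Z/n$. Let $0<\ell<\min(1,\sqrt r)$ and $\nu=(1-\ell)(r-\ell)/\ell$. With probability tending to one, the spectrum of $W+\nu I$ lies in a fixed compact subset of $(0,\infty)$. Moreover,*
$$\frac{\mathrm{tr}\,W(W+\nu I)^{-1}}n\to\ell,\qquad \frac{\mathrm{tr}(W+\nu I)^{-1}}n\to\frac\ell{1-\ell},\qquad \frac{\mathrm{tr}\,W(W+\nu I)^{-2}}n\to\frac{\ell^2}{r-\ell^2}.$$

**Lemma 3.** *Let $n'/n\to1$ and $d/n\to r\in(0,\infty)$. Let $v\in\mathbb R^d$ satisfy $\|v\|^2\to s\in(0,1)$, and let $\mathbf Y\in\mathbb R^{n'}$ satisfy $\|\mathbf Y\|^2/n\to h>0$. Given $\mathbf Y$, let $\mathcal X_2$ have independent rows $N(Y_iv,I-vv^\top)$. With $a=s+(1-s)h$ and $\ell,\nu,q$ as above, put*
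$$A=\mathcal X_2^\top\mathcal X_2/n+\nu I,\qquad \hat v=A^{-1}\mathcal X_2^\top\mathbf Y/n.$$
*With probability tending to one, the spectrum of $A$ lies in a fixed compact subset of $(0,\infty)$. Moreover,*
$$v^\top\hat v\to q,\qquad \|\hat v\|^2\to q,\qquad \frac{1-s}n\,\mathrm{tr}\,A^{-1}\to s-q .$$

**Proof of Lemma 3:** Equation (5.8) gives $r/\ell=s(a-\ell)/(s-\ell)$. Hence
$$\frac r\ell-\ell=\frac{s(a-s)+(s-\ell)^2}{s-\ell}>0,\qquad \frac r\ell+s(h-1)=\frac{sh(1-\ell)}{s-\ell}. \tag{5.10}$$
In particular $\ell<\sqrt r$, so Lemma 2 applies.

Rotate so that $v$ lies along the first axis. Then $\mathcal X_2=(f,Z)$, where $f=\|v\|\mathbf Y+(1-\|v\|^2)^{1/2}\zeta$. Here $\zeta$ and $Z$ are standard Gaussian, and $\zeta$, $Z$ and $\mathbf Y$ are independent.

Let $M=I-Z(W+\nu I)^{-1}Z^\top/n$. This matrix is independent of $(f,\mathbf Y)$, has an orthogonally invariant law, and has bounded norm with probability tending to one. In its bilinear forms in $f/\sqrt n$ and $\mathbf Y/\sqrt n$, we may therefore replace $M$ by its normalized trace, which tends to $1-\ell$.

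The Schur complement of $W+\nu I$ in $A$ thus satisfies
$$\nu+\frac{f^\top Mf}n\to\nu+(1-\ell)(sh+1-s)=\frac{sh(1-\ell)^2}{s-\ell}>0,$$
by (5.10). Since $\|A\|$ is bounded with probability tending to one, block inversion proves the spectral claim. It also shows that $\mathrm{tr}\,A^{-1}-\mathrm{tr}(W+\nu I)^{-1}$ is bounded. The trace limit follows from $s-q=(1-s)\ell/(1-\ell)$.

The first coordinate of $\hat v$ is
$$\hat v_1=\frac{f^\top M\mathbf Y/n}{\nu+f^\top Mf/n}\to\frac q{\sqrt s},$$
so $v^\top\hat v\to q$. The other coordinates form the vector $(W+\nu I)^{-1}Z^\top(\mathbf Y-\hat v_1f)/n$. By the same invariance argument and (5.10), its squared norm tends to
$$\frac{\ell^2}{r-\ell^2}\Big\{h(1-q)^2+\frac{(1-s)q^2}s\Big\}=\frac{\ell^2}{r-\ell^2}\cdot\frac{(1-s)\{s(a-s)+(s-\ell)^2\}}{s(1-\ell)^2}=\frac{q(s-q)}s .$$
Adding $q^2/s$ gives $\|\hat v\|^2\to q$. ∎

**Proof of Theorem 3:**

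**Part I: the procedure.** It suffices to prove (3.3) along any sequence of models for which $\gamma_1/\gamma$ converges. Call the limit $e_1$, and let $s$ and $\tau$ denote the corresponding limits. The leading block consists of the first $k+1$ coordinates.

The overall sample mean is independent of $(\hat\delta,\hat\Sigma)$, and hence of the fitted direction. Using it in place of $\mu$ shifts the score by $O_P(n^{-1/2})$ within-class standard deviations. So we need only study the direction.

Suppose $r<\infty$. Gaussian and chi-square tail bounds show that
$$\max_j\big|u_j^\top(\hat\Sigma+\rho\hat\delta\hat\delta^\top)u_j/\eta_j-1\big|\to0.$$
Thus stage one differs from exact standardization by a diagonal factor that tends to $I$ in norm. In the coordinates (5.1), the sample mean difference is $N(c,4n^{-1}(I-\rho cc^\top))$. Since $k=o(n)$, it follows that
$$\|\hat c_1-c_1\|\to0,\qquad \hat\phi\to\phi,\qquad \hat s\to s,\qquad \hat a\to a.$$
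Also $\|\mathcal X\|=O_P(\sqrt n)$.

If $s=0$, then $\hat\nu$ diverges on the event where it is defined. Hence $\|\hat c_2\|\to0$ and $\|\hat c-c\|\to0$, where $\hat c=(\hat c_1,\hat c_2)$. The error tends to the Bayes error, as (3.3) requires.

If $s>0$, then $\hat\nu\to\nu$. Express the centered, exactly standardized data in an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$. This gives $n-1$ independent rows of the form (5.1), with real labels whose squares sum to $n$. By (5.7), Lemma 3 applies to them. Its spectral bound allows us to substitute the estimated scales, $\hat c_1$ and $\hat\nu$, so that $\|\hat c_2-\sqrt{\tau/\rho}\,\hat v\|\to0$. Therefore $\hat c^\top c$ and $\|\hat c\|^2$ both tend to
$$z=\{1-\tau(1-q)\}/\rho>0.$$
The direction has the correct sign. By (5.2) and (5.9), $\gamma(\hat c)\to z/(1-\rho z)=F(e_1)\gamma$.

If $r=\infty$, only $k+1$ scales are used, and again $\|\hat c_1-c_1\|\to0$. This proves (3.3) when $e_1>0$. When $e_1=0$, every rule based on the leading block of the new observation has error tending to $1/2$.

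Theorem 1 and the monotonicity of $F$ now give the upper bound in (3.2).

**Part II: the lower bound.** For $\kappa=1$ the claimed limit is the Bayes error, so let $\kappa>1$. Suppose first that $r<\infty$. Take a family from Lemma 1, with leading block of size one. Give $v$ the uniform prior on the sphere $S$ of radius $\sqrt s$ in $\mathbb R^{p-1}$. All models in the family share $U$, $\mu$ and $\Sigma^{tot}_\rho$, so revealing these gives no information about $v$. We compute the limiting Bayes risk.

*Concentration of the posterior.* The likelihood of $v$ is proportional to $\exp[-\|\mathcal X_2v-\mathbf Y\|^2/\{2(1-s)\}]$. Since $\|v\|$ is constant on $S$, the posterior $\Pi$ has density on $S$ proportional to $e^{-H}$, where
$$H(v)=\frac n{2(1-s)}(v-\hat v)^\top A(v-\hat v).$$
Let $\mathcal G$ be the Gaussian measure on $\mathbb R^{p-1}$ with density proportional to $e^{-H}$. By Lemma 3, $\int\|v\|^2d\mathcal G\to q+(s-q)=s$. There is also a constant $C$ such that, with probability tending to one, the covariance of $\mathcal G$ has norm at most $C/n$, and $H$ is $Cn$-Lipschitz on the ball of radius 2.

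Fix $0<\epsilon<\sqrt s/2$. For $B\subset S$, let $B^\epsilon$ be the set of points within distance $\epsilon$ of $S$ whose radial projection lies in $B$. The preceding facts give $\mathcal G(S^\epsilon)\ge1/2$ with probability tending to one. Polar coordinates and the Lipschitz bound then give
$$\Pi(B)\le e^{2C\epsilon n}\,\frac{\mathcal G(B^\epsilon)}{\mathcal G(S^\epsilon)}\le2e^{2C\epsilon n}\,\mathcal G(B^\epsilon).$$
Hence, for $\alpha>\epsilon$, the Gaussian tail bound yields
$$\sup_{\|u\|\le1}\Pi\big(|u^\top(v-\hat v)|>\alpha\big)\le4\exp\Big\{2C\epsilon n-\frac{n(\alpha-\epsilon)^2}{2C}\Big\}.$$
For each $\alpha>0$, the right side tends to zero if $\epsilon$ is small enough. Let $v,v'$ be independent draws from $\Pi$. Taking first $u=\hat v$ and then $u=v'$, we obtain
$$v^\top\hat v\to q,\qquad v^\top v'\to q. \tag{5.11}$$

*The predictive distribution.* Fix the value $Y$ for a new observation. For $\|v\|<1$, let $K_v$ be the density of $N(Yv,I-vv^\top)$ relative to $N(0,I)$. A Gaussian integral, which is Mehler's formula, gives
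$$\langle K_v,K_{v'}\rangle_{L^2(N(0,I))}=\Psi(v^\top v'),\qquad \Psi(z)=\frac1{\sqrt{1-z^2}}\exp\Big(\frac{Y^2z}{1+z}\Big).$$
With probability tending to one, $\|\hat v\|^2\le s$. On this event,
$$\Big\|\int K_v\,\Pi(dv)-K_{\hat v}\Big\|_{L^2}^2=E_\Pi\Psi(v^\top v')-2E_\Pi\Psi(v^\top\hat v)+\Psi(\|\hat v\|^2).$$
This tends to zero by (5.11), because $\Psi$ is bounded and continuous on $[-s,s]$. So, for each $Y$, the predictive law of $X_2$ approaches $N(Y\hat v,I-\hat v\hat v^\top)$ in total variation.

The law of $(y,X_1)$ is fixed. By dominated convergence and (5.7), the predictive law of $(y,X)$ approaches, in total variation, the model (5.1) with $c$ replaced by $\tilde c=(c_1,\sqrt{\tau/\rho}\,\hat v)$. We have $1-\rho\|\tilde c\|^2\to\tau(1-q)$. By (5.2) and (5.9), the squared Mahalanobis distance of that model tends to $F(e_1)\gamma$.

The Bayes risk therefore tends to $\Phi(-\frac12\sqrt{F(e_1)\gamma})$. It bounds from below the maximum risk of every classifier, linear or not. Letting $t\to t_*$ in Lemma 1 gives $e_1\to e_S$ and proves the lower bound.

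If $r=\infty$, support $v$ on $\lfloor r'n\rfloor$ coordinates for a finite $r'$. The other coordinates are independent noise, so the preceding bound holds with $r'$ in place of $r$. As $r'\to\infty$, the solution of (3.1) tends to $e_1$. This completes the proof. ∎

**Proof of Corollary 2:** By (2.2), $e_M$ solves $(1-e)B(\phi,e)=1$, where
$$B(\phi,e)=\max\Big\{1,\frac{\kappa\phi}{\kappa-1}\Big\}+\frac{\phi^2e+(1-\phi)^2\gamma/4}r .$$
For each $\phi\in[0,1]$, the function $e\mapsto(1-e)B(\phi,e)-1$ is concave, positive at $0$ and negative at $1$. It has a unique root in $(0,1)$, and on $[0,1]$ it is positive exactly to the left of that root. The root is continuous in $\phi$. It equals $e_0$ at $\phi=0$ and $e_\infty$ at $\phi=1$, which proves the two limits.

For fixed $e$, the function $B(\cdot,e)$ is strictly convex. Thus, for $0<\phi<1$,
$$1=(1-e_M)B(\phi,e_M)<(1-e_M)\max\{B(0,e_M),B(1,e_M)\},$$
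so $e_M<e_0$ or $e_M<e_\infty$. Finally, $e_0\ge e_\infty$ is equivalent to $(1-e_0)B(1,e_0)\le1$, which rearranges to (4.1). ∎

## References

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* **10**.

Bing, X. and Wegkamp, M. (2023). Optimal discriminant analysis in high-dimensional latent factor models. *Ann. Statist.* **51**. arXiv:2210.12862.

Cai, T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *J. Amer. Statist. Assoc.* **106**.

Cai, T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Statist. Soc. B* **81**. arXiv:1804.03018.

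Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* **22**.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* **46**.

Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist.* **36**.

Fan, J., Feng, Y. and Tong, X. (2012). A road to classification in high dimensional space: the regularized optimal affine discriminant. *J. R. Statist. Soc. B* **74**.

Friedrichs, K. O. (1948). On the perturbation of continuous spectra. *Comm. Pure Appl. Math.* **1**.

Hao, N., Dong, B. and Fan, J. (2015). Sparsifying the Fisher linear discriminant by rotation. *J. R. Statist. Soc. B* **77**. arXiv:1408.4475.

Lelarge, M. and Miolane, L. (2019). Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792.

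Li, H., Luo, W., Bai, Z., Zhou, H. and Pu, Z. (2022). Spectrally-corrected and regularized linear discriminant analysis for spiked covariance model. arXiv:2210.03859.

Mai, Q., Zou, H. and Yuan, M. (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika* **99**.

Silin, I. and Fan, J. (2022). Canonical thresholding for non-sparse high-dimensional linear regression. *Ann. Statist.* **50**. arXiv:2007.12313.

Wang, C. and Jiang, B. (2018). On the dimension effect of regularized linear discriminant analysis. *Electron. J. Statist.* **12**. arXiv:1710.03136.

Zhang, Y., Pu, Z., Yan, L. and Hu, J. (2025). Structural effect and spectral enhancement of high-dimensional regularized linear discriminant analysis. arXiv:2507.16682.
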